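# DISTRIBUTION-FREE LIMITS OF PROBE CALIBRATION UNDER LINEAR REPARAMETERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change of hidden coordinates can fix finitely many calibration states and still alter the predictions of a fixed linear probe. The largest possible disagreement has been computed for orthogonal transformations and isotropic Gaussian features. We remove both restrictions. For rotation-invariant features, we give the exact disagreement at every bound on the condition number, together with a rank-one update attaining it. The unrestricted case yields an exact finite-sample law for every Gaussian covariance. We then determine the worst case over all feature distributions on which the probe has no ties. With $n$ independent calibration states in dimension $r$, the worst expected disagreement is $1/(1+\Theta(a^2/(nr)))$, where $a=\max\{0,n-\lfloor (r-1)/2\rfloor\}$. This holds for all $n$ and $r$, with explicit constants, and for every condition-number bound from one to infinity. Calibration therefore gives a distribution-free guarantee exactly when $n\ge r/2$. We also obtain matching bounds on the probability of nearly complete reversal. The upper bounds count faces of polytopes, and the lower bounds use a single Householder reflection.

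## 1 INTRODUCTION

Linear probes are a standard way to attach labels to hidden states (Hewitt & Liang, 2019). Those states are often determined only up to a linear change of coordinates (Roeder et al., 2021). In an attention head, for example, any invertible transformation of the values can be undone in the output projection. Requiring the transformation to fix some observed states reduces this freedom, and one would like to know how much of the probe's behavior is then preserved.

Anonymous (2026, Theorem 5 and Corollary 6) answers this question for orthogonal transformations and isotropic Gaussian features. The largest disagreement is $\frac2\pi\arcsin\eta$, where $\eta$ is the relative length of the probe component outside the calibration span. Under independent Gaussian calibration, $\eta^2$ has a beta distribution. That work explicitly declines to assert either formula for pretrained features, and its calibration analysis leaves out the non-orthogonal symmetries of attention.

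We extend this theorem in both directions. Theorem 1 gives the exact disagreement for every condition number, with the arcsine formula as the case of condition number one. Our main result, Theorem 2, allows arbitrary feature distributions and determines the worst expected disagreement, and its distance from one, up to absolute constants. For $n<r/2$, a reflection can reverse almost every prediction. From $n\ge r/2$ onward, the guaranteed agreement grows quadratically in the number of additional states, and the disagreement eventually decays as $r/n$. Theorem 3 gives a finer bound near $n=r$ for distributions that put no mass on proper subspaces.

**Relation to prior theory.** The upper bound in Theorem 1 uses a form of Wielandt's angle inequality (Bauer & Householder, 1960). For general distributions, we reduce disagreement to the halfspace depth of a sampled flat. Bukh et al. (2010) and Magazinov & Pór (2016) study this depth when the flat can be chosen freely. The closest result on sampled flats is due to Devroye & King (2011). Using a theorem of Wagner (2006), they show that a hyperplane through random points in general position splits the data nearly evenly, and they use the moment curve for lower bounds. This corresponds to the single value $n=r-1$, whereas Theorem 2 covers every $n$ without general position. Wagner & Welzl (2001) and Leroux (2023) relate the Upper Bound Theorem to random convex hulls. Their inequalities bound the probability of a face from below, and we need a bound from above. Our comparison of moments with face counts follows the sampling method of Clarkson & Shor (1989). The estimate $r/(n+1)$, used only for $n>2r$, is a standard leave-one-out bound (cf. Calafiore & Campi, 2005) and is vacuous for $n<r$.

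Appendices A–D contain the proofs.

## 2 CALIBRATION-PRESERVING LINEAR REPARAMETERIZATIONS

We identify a linear subspace containing the features with $\mathbb R^r$, where $r\ge2$. Let $\mu$ be a Borel probability measure on $\mathbb R^r$ and let $w\ne0$ be a fixed probe. For calibration states $b_1,\dots,b_n$, let $S$ be their span and $P$ the orthogonal projection onto $S$.

**Definition 1 (Disagreement at a given condition number).** For $\kappa\in[1,\infty]$, define
$$
\mathcal K_\kappa=\{A\in\mathrm{GL}(r): Ab_i=b_i\text{ for all }i,\ \|A\|_2\|A^{-1}\|_2\le\kappa\},
$$
$$
\Delta_\kappa=\sup_{A\in\mathcal K_\kappa}\mu\{h:\operatorname{sign}(w^\top Ah)\ne\operatorname{sign}(w^\top h)\}.
$$

If $S\neq\{0\}$, then $\mathcal K_1$ is the orthogonal calibration group of Anonymous (2026). The set $\mathcal K_\infty$ is the full linear stabilizer of the calibration states. Always $\Delta_1\le\Delta_\kappa\le\Delta_\infty$. These suprema are universally measurable in the calibration states, and we use completed probability spaces.

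**Definition 2 (Tie-free and diffuse features).** The pair $(\mu,w)$ is *tie-free* if $\mu\{w^\top h=0\}=0$. The measure $\mu$ is *diffuse* if every proper linear subspace has measure zero. *Independent calibration* means that $b_1,\dots,b_n$ are drawn independently from $\mu$ after $w$ is fixed.

**Proposition 1 (Disagreement as halfspace depth).** *Let $(\mu,w)$ be tie-free, and let $\nu$ be the law of $x=h/(w^\top h)$ for $h\sim\mu$. For any calibration states,*
$$
\Delta_\infty=\sup_{u\in S^\perp}\nu\{x:u^\top x>0\}. \tag{1}
$$

The measure $\nu$ lives on the affine hyperplane $\{w^\top x=1\}$. Under independent calibration, $1-\Delta_\infty$ is thus the halfspace depth of the flat spanned by $n$ independent samples from $\nu$.

**Remark 1 (Scope of the tie-free assumption).** Tie-free features may be discrete, heavy-tailed, or supported on a low-dimensional set. The assumption cannot be dropped from Theorem 2. If $\mu$ is a standard Gaussian on $w^\perp$, every original label is zero and $\Delta_1=1$ for all $n\le r-2$.

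## 3 EXACT DISAGREEMENT AT EVERY CONDITION NUMBER

We first keep the evaluation distribution rotation-invariant and enlarge the class of transformations.

**Theorem 1 (Attained disagreement with bounded condition number).** *Let $\mu$ be rotation-invariant with $\mu\{0\}=0$, and suppose $S\ne\mathbb R^r$. Put*
$$
\eta=\frac{\|(I-P)w\|_2}{\|w\|_2},\qquad \tau=\sqrt{\frac{1-\eta}{1+\eta}}.
$$
*For every $\kappa\in[1,\infty]$,*
$$
\Delta_\kappa=1-\frac2\pi\Big(\arctan\tau+\arctan\frac\tau\kappa\Big). \tag{2}
$$
*For finite $\kappa$, the supremum is attained by a matrix $A$ with $\operatorname{rank}(A-I)=1$. In particular,*
$$
\Delta_1=\frac2\pi\arcsin\eta,\qquad \Delta_\infty=\frac12+\frac1\pi\arcsin\eta .
$$

**Example 1 (A probe inside the calibration span).** If $w\in S\ne\mathbb R^r$, orthogonal transformations cause no disagreement. Equation 2 gives $\Delta_\kappa=\frac2\pi\arctan\frac{\kappa-1}{\kappa+1}$. At $\kappa=2$, the condition number used in the GPT-2 value–output interventions of Anonymous (2026), this is about $20.5\%$.

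For $0<n<r$, write
$$
Z_{r,n}=\frac12+\frac1\pi\arcsin\sqrt{B},\qquad B\sim\mathrm{Beta}\Big(\frac{r-n}2,\frac n2\Big).
$$

**Corollary 1 (Gaussian features with arbitrary covariance).** *Let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and use independent calibration with $0<n<r$. Then $\Delta_\infty$ has the law of $Z_{r,n}$ for every $\Sigma$ and $w$. If $n<r-1$, then for every $\kappa\in[1,\infty]$ and every $t$,*
$$
\Pr\{Z_{r-1,n}>t\}\le\sup_{\Sigma,w}\Pr\{\Delta_\kappa>t\}\le\Pr\{Z_{r,n}>t\},
$$
*and the same comparison holds for expectations. Consequently, if $r\to\infty$ and $n/r\to\alpha\in(0,1)$, then*
$$
\sup_{\Sigma,w}\mathbb E\Delta_\kappa\longrightarrow\frac12+\frac1\pi\arcsin\sqrt{1-\alpha}.
$$

Once the covariance is unrestricted, requiring orthogonality improves the worst case by at most one dimension.

## 4 CALIBRATION FROM AN ARBITRARY DISTRIBUTION

We now drop the Gaussian assumption. Under independent calibration, define
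$$
M_\kappa(n,r)=\sup_{(\mu,w)\text{ tie-free}}\mathbb E\Delta_\kappa,
\qquad
a=\max\Big\{0,\ n-\Big\lfloor\frac{r-1}2\Big\rfloor\Big\}.
$$
Thus $a\ge1$ exactly when $n\ge r/2$.

**Theorem 2 (Distribution-free calibration law).** *Let $r\ge2$, $n\ge1$, and $\kappa\in[1,\infty]$.*

*(i) The worst expected disagreement satisfies*
$$
\Big(1+\frac{44\,a^2}{nr}\Big)^{-1}\le M_\kappa(n,r)\le\Big(1+\frac{a^2}{24\,nr}\Big)^{-1}. \tag{3}
$$
*In particular, $M_\kappa(n,r)=1$ if and only if $n<r/2$.*

*(ii) If $1\le a\le n/2$ and $0<\epsilon\le a^2/n^2$, then*
$$
\Big(\frac{n^2\epsilon}{7a^2}\Big)^{a}
\le\sup_{(\mu,w)\text{ tie-free}}\Pr\{\Delta_\kappa\ge1-\epsilon\}
\le\Big(\frac{66\,n^2\epsilon}{a^2}\Big)^{a}. \tag{4}
$$
*The upper bound in Equation 4 holds for all $a\ge1$ and $\epsilon>0$.*

*Both lower bounds remain valid when the transformations are restricted to Householder reflections and the identity.*

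The upper bounds hold against every invertible linear map, so they apply to the whole value–output symmetry of an attention head. The lower bounds show that a restriction on the condition number can improve only the constants.

**Corollary 2 (Number of calibration states).** *For $0<\epsilon<1$, the least $n$ with $M_\kappa(n,r)\le\epsilon$ is*
$$
\Big\lfloor\frac{r-1}2\Big\rfloor+\Theta\Big(1+\frac{r\sqrt{1-\epsilon}}{\epsilon}\Big),
$$
*with constants independent of $r$, $\epsilon$, and $\kappa$.*

The upper bounds rest on the following inequality.

**Proposition 2 (Moments of the disagreement).** *For a tie-free pair under independent calibration with $a\ge1$, and every integer $m\ge1$,*
$$
\mathbb E\Delta_\infty^m\le\Big(\frac{e\,n(n+2)}{a\,m}\Big)^{a}. \tag{5}
$$

The threshold $r/2$ has a geometric explanation. If one transformation fixes $n$ states and changes the labels of $m$ others, then the $n$ normalized states span a face of the convex hull of all $n+m$. In a polytope of dimension $r-1$ with many vertices, every set of $n$ vertices can be a face only when $2n\le r-1$. Beyond that point, faces are rare among the $n$-element subsets, and exchangeability turns this count into a probability bound.

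**Remark 2 (Scope of the distribution-free law).** The upper bounds apply to pretrained features when the probe is tie-free and the calibration states are sampled from the evaluation distribution, independently of each other and of the probe. The lower bounds use constructed distributions, some with very small margins. They do not assert that a particular pretrained model is extremal.

## 5 DIFFUSE FEATURES NEAR FULL CALIBRATION

For diffuse features, $r$ independent states span the space almost surely, so the disagreement vanishes at $n=r$. Just below this value, all diffuse distributions behave alike.

**Theorem 3 (Concentration at one half).** *Let $\mu$ be diffuse, use independent calibration with $0<n<r$, and put $k=r-n$. For every integer $m\ge1$,*
$$
\mathbb E\Delta_\infty^m\le\mathbb E[Y^m]\sum_{j=0}^{k+1}\binom{m+1}{j},
\qquad Y\sim\mathrm{Beta}\Big(\frac n2+1,\frac n2\Big). \tag{6}
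$$
*For $0<\delta<1$, with probability at least $1-\delta$,*
$$
\frac12\le\Delta_\infty\le\frac12+5\sqrt{\frac{k\log(er/k)+\log(1/\delta)}{r}}. \tag{7}
$$
*For centered nondegenerate Gaussian features, $\mathbb E\Delta_\infty\ge\frac12+\frac1\pi\sqrt{k/(3r)}$.*

Thus $\Delta_\infty\to1/2$ in probability whenever $0<r-n=o(r)$, uniformly over diffuse distributions.

**Remark 3 (The remaining logarithm).** The upper and lower bounds on the excess over $1/2$ differ by a factor of order $\sqrt{\log(er/k)}$. For $k=1$, the hyperplane bound of Devroye & King (2011) has no logarithm. We have not determined whether it can be removed for general $k$.

## 6 CONCLUSION

The orthogonal Gaussian calibration formula is one endpoint of an exact formula indexed by the condition number. The other endpoint gives a finite-sample law that does not depend on the covariance. For arbitrary tie-free features, independent calibration begins to protect a fixed probe at exactly half the dimension, and Theorem 2 gives the order of that protection at every sample size. The optimal constants in Theorem 2 and the logarithm in Theorem 3 remain open.

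## A DISAGREEMENT AS HALFSPACE DEPTH

*Proof of Proposition 1.* Let $A\in\mathcal K_\infty$ and $u=w-A^\top w$. Since $A$ fixes $S$ pointwise, $u\in S^\perp$. For $x=h/(w^\top h)$,
$$
w^\top Ah=(w^\top h)(1-u^\top x).
$$
The label therefore changes exactly when $u^\top x\ge1$. This gives the upper bound in Equation 1.

Conversely, fix $u\in S^\perp$ and put $A_t=I-t\,wu^\top/\|w\|_2^2$ for $t>0$. This matrix fixes $S$, is invertible for all but at most one $t$, and satisfies $w-A_t^\top w=tu$. Its disagreement $\nu\{t\,u^\top x\ge1\}$ increases to $\nu\{u^\top x>0\}$ as $t\to\infty$. □

## B PROOFS OF THE EXACT FORMULAS

### B.1 BOUNDED CONDITION NUMBER

*Proof of Theorem 1.* By rotation invariance, the disagreement caused by $A$ is $\angle(w,A^\top w)/\pi$. If $\eta=1$, the reflection with normal $w$ fixes $S$ and has disagreement one, as claimed. Assume $\eta<1$ and $\|w\|_2=1$. Put
$$
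s=Pw/\|Pw\|_2,\qquad \varphi=\arccos\eta\in(0,\pi/2].
$$
Then $\angle(w,s)=\pi/2-\varphi$ and $\tan(\varphi/2)=\tau$. Since $\Delta_\infty=\sup_{\kappa<\infty}\Delta_\kappa$, it suffices to treat finite $\kappa$.

*Upper bound.* Let $A\in\mathcal K_\kappa$ and $w'=A^\top w$. Since $s^\top w'=s^\top w>0$, we can write $\angle(w',s)=\pi/2-\psi$ with $\psi\in(0,\pi/2]$. Choose a unit vector $x\perp w'$ with $\angle(s,x)=\psi$. Then $Ax\perp w$, so the triangle inequality for angles gives $\angle(s,Ax)\ge\varphi$. As $\cos\varphi\ge0$,
$$
2s^\top Ax\le2\|Ax\|_2\cos\varphi\le(1+\|Ax\|_2^2)\cos\varphi .
$$
Using $As=s$, we obtain
$$
\tau=\sqrt{\frac{1-\cos\varphi}{1+\cos\varphi}}
\le\frac{\|A(s-x)\|_2}{\|A(s+x)\|_2}
\le\kappa\,\frac{\|s-x\|_2}{\|s+x\|_2}=\kappa\tan\frac\psi2 .
$$
Hence $\psi\ge2\arctan(\tau/\kappa)$. A second triangle inequality gives $\angle(w,w')\le\pi-\varphi-\psi$, which proves the upper bound in Equation 2.

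*Attainment.* Choose a unit vector $v\perp S$ with $w=s\sin\varphi+v\cos\varphi$. When $\eta=0$, any unit vector in $S^\perp$ serves. Set $\psi=2\arctan(\tau/\kappa)\in(0,\varphi]$ and
$$
x=s\cos\psi+v\sin\psi,\qquad y=s\cos\varphi-v\sin\varphi .
$$
Let $A$ be the identity on $v^\perp$ and send $x$ to $y$. Then $A$ fixes $S$ and $\operatorname{rank}(A-I)=1$.

On $\operatorname{span}\{s,v\}$, it maps the orthogonal pair $s\pm x$ to the orthogonal pair $s\pm y$. Its singular values on this plane are therefore
$$
\frac{\cos(\varphi/2)}{\cos(\psi/2)}\le1\le\frac{\sin(\varphi/2)}{\sin(\psi/2)}.
$$
Their ratio is $\kappa$, and any remaining singular values equal one. Thus $A\in\mathcal K_\kappa$.

The vector $A^\top w$ lies in the same plane, has positive inner product with $s$, and is orthogonal to $x$ because $w\perp y$. It is a positive multiple of $s\sin\psi-v\cos\psi$. Its angle with $w$ is $\pi-\varphi-\psi$, as required. □

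### B.2 ARBITRARY GAUSSIAN COVARIANCE

*Proof of Corollary 1.* The substitutions $h\mapsto\Sigma^{-1/2}h$, $w\mapsto\Sigma^{1/2}w$, and $A\mapsto\Sigma^{-1/2}A\Sigma^{1/2}$ leave $\Delta_\infty$ unchanged. We may therefore take $\Sigma=I$. Then $S$ is a uniformly distributed $n$-dimensional subspace, so $\eta^2\sim\mathrm{Beta}((r-n)/2,n/2)$, as in Anonymous (2026, Corollary 6). Theorem 1 gives the law of $\Delta_\infty$ and the upper bounds.

For the lower bounds, write $\mathbb R^r=\mathbb R^{r-1}\times\mathbb R$ and fix a unit vector $w_0\in\mathbb R^{r-1}$. For $\sigma>0$, take
$$
h=(c,\sigma g),\qquad b_i=(c_i,\sigma g_i),\qquad w=(w_0,\sigma^{-1/2}),
$$
where $c,c_i,g,g_i$ are independent standard Gaussians of the appropriate dimensions. Condition on all $c_i$ and $g_i$. Let $u$ be the projection of $w_0$ onto $\{c_1,\dots,c_n\}^\perp$. Almost surely $u\ne0$, and there is a vector $z$ with $z^\top c_i=-g_i$ for all $i$.

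The vector $v_\sigma=(u+\sigma z,1)$ is orthogonal to every $b_i$. The reflection $A$ with this normal satisfies
$$
w^\top Ah=w^\top h-t_\sigma\,v_\sigma^\top h,\qquad t_\sigma=\frac{2v_\sigma^\top w}{\|v_\sigma\|_2^2}.
$$
As $\sigma\to0$, we have $t_\sigma\to\infty$, $w^\top h\to w_0^\top c$, and $v_\sigma^\top h\to u^\top c$. By dominated convergence, the disagreement tends to
$$
\Pr\nolimits_c\{\operatorname{sign}(u^\top c)=\operatorname{sign}(w_0^\top c)\}=\frac12+\frac1\pi\arcsin\|u\|_2 .
$$
This limit has the law of $Z_{r-1,n}$, so Fatou's lemma gives both lower bounds. Finally, both beta variables converge in probability to $1-\alpha$ when $r\to\infty$ and $n/r\to\alpha$. □

## C PROOFS FOR ARBITRARY DISTRIBUTIONS

Throughout Appendices C and D, put $d=r-1$ and $[N]=\{1,\dots,N\}$.

### C.1 FROM DISAGREEMENT TO FACE COUNTS

Let $J\subsetneq[N]$. The elements outside $J$ cut $J$ into $N-|J|+1$ possibly empty blocks of consecutive integers. All blocks except the first and last are *interior*. Let $\operatorname{odd}(J)$ be the number of interior blocks of odd size. For $j<N$, define
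$$
f_j(N,d)=\#\{J\subset[N]:|J|=j,\ j+\operatorname{odd}(J)\le d\}.
$$
We use the following classical result.

**Upper Bound Theorem** (McMullen, 1970). *For $1\le j\le d$, a $d$-dimensional convex polytope with $N$ vertices has at most $f_j(N,d)$ faces of dimension $j-1$.*

Here $f_j(N,d)$ is the corresponding face number of the cyclic polytope, by Gale's evenness criterion (Gale, 1963; Shephard, 1968). It is nondecreasing in $d$ by definition. It is also nondecreasing in $N$, since inserting a new non-member beside the first non-member of $J$ is injective and preserves $|J|$ and $\operatorname{odd}(J)$. The bound therefore applies to the proper faces of any polytope with dimension at most $d$ and at most $N$ vertices.

**Lemma 1 (Face-count bound).** *Under independent calibration of a tie-free pair, for $m\ge1$ and $N=n+m$,*
$$
\mathbb E\Delta_\infty^m\le\binom Nn^{-1}\sum_{j=1}^nf_j(N,d).
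$$
*If $\mu$ is diffuse and $n<r$, the sum may be replaced by $f_n(N,d)$.*

*Proof.* Let $x_1,\dots,x_N$ be independent with law $\nu$, where $x_i=b_i/(w^\top b_i)$ for $i\le n$. Call an $n$-element set $J\subset[N]$ *exposed* if some $u$ satisfies $u^\top x_i=0$ for $i\in J$ and $u^\top x_i>0$ for $i\notin J$. For each $u\in S^\perp$,
$$
\nu\{u^\top x>0\}^m\le\Pr\{[n]\text{ is exposed}\mid x_1,\dots,x_n\}.
$$
Take the supremum over $u$ and then the expectation. Proposition 1 and exchangeability give
$$
\mathbb E\Delta_\infty^m\le\binom Nn^{-1}\,\mathbb E\,\#\{J:J\text{ is exposed}\}.
$$

The polytope $\operatorname{conv}\{x_1,\dots,x_N\}$ has at most $N$ vertices. Its dimension is at most $d$, because it lies in $\{w^\top x=1\}$. An exposed set $J$ determines the nonempty proper face $F=\operatorname{conv}\{x_i:i\in J\}$, of dimension at most $n-1$. Since $J=\{i:x_i\in F\}$, different exposed sets give different faces, even if sample points coincide. The Upper Bound Theorem proves the first claim.

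If $\mu$ is diffuse and $n<r$, any $n$ of the points are almost surely linearly independent. Each such face then has dimension exactly $n-1$. □

### C.2 THE MOMENT INEQUALITY

*Proof of Proposition 2.* Suppose $|J|+\operatorname{odd}(J)\le d$, and let $\ell$ be the number of nonempty interior blocks of $J$. Each contributes at least two to $|J|+\operatorname{odd}(J)$. Hence $\ell\le\lfloor d/2\rfloor=n-a$.

The number of $j$-element subsets of $[N]$ with exactly $\ell$ nonempty interior blocks is
$$
\binom{N-j-1}{\ell}\binom{j+1}{\ell+1}.
$$
The first factor selects those blocks. The second distributes $j$ elements among them and the two end blocks, which may be empty. Bounding the first factor by $\binom N\ell$ and summing the second over $j\le n$ gives
$$
\sum_{j=1}^nf_j(N,d)\le\sum_{\ell=0}^{n-a}\binom N\ell\binom{n+2}{\ell+2}.
$$
Put $i=n-\ell$. Then
$$
\frac{\binom N{n-i}}{\binom Nn}=\frac{n(n-1)\cdots(n-i+1)}{(m+1)\cdots(m+i)}\le\Big(\frac nm\Big)^i,
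\qquad
\binom{n+2}{\ell+2}=\binom{n+2}{i}\le\frac{(n+2)^i}{i!}.
$$
With $\lambda=n(n+2)/m$, Lemma 1 yields $\mathbb E\Delta_\infty^m\le\sum_{i\ge a}\lambda^i/i!$. If $\lambda\le a$, this is at most
$$
(\lambda/a)^a\sum_{i\ge a}a^i/i!\le(e\lambda/a)^a .
$$
If $\lambda>a$, the right side of Equation 5 exceeds one. □

### C.3 THE UPPER BOUNDS IN THEOREM 2

*Proof.* It suffices to treat $\kappa=\infty$ and $a\ge1$. Write $M=M_\infty(n,r)$, and note that $a\le n$.

Choose $m=\lceil e^2n(n+2)/a\rceil$. Since $n(n+2)/a\ge3$, we have $m\le8n(n+2)/a$. Proposition 2 gives $\mathbb E\Delta_\infty^m\le e^{-a}$, so Jensen's inequality gives $M\le e^{-a/m}$. Hence
$$
\frac1M-1\ge\frac am\ge\frac{a^2}{8n(n+2)}.
$$
If $n\le2r$, then $n+2\le3r$, which proves the upper bound in Equation 3.

Suppose $n>2r$. A label can change only outside $S$, so $\Delta_\infty\le\mu(\mathbb R^r\setminus S)$. Among $n+1$ vectors, those lying outside the span of the others are linearly independent, and there are at most $r$ of them. Exchangeability gives $M\le r/(n+1)$. Therefore
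$$
\frac1M-1\ge\frac n{2r}\ge\frac{a^2}{2nr}.
$$

The upper bound in Equation 4 is trivial for $\epsilon>1/2$. For $\epsilon\le1/2$, choose $m=\lceil a/\epsilon\rceil$. Since $1-\epsilon\ge4^{-\epsilon}$, we have $(1-\epsilon)^{-m}\le4^{a+1/2}\le8^a$. Markov's inequality, Proposition 2, and $n+2\le3n$ give
$$
\Pr\{\Delta_\infty\ge1-\epsilon\}\le\Big(\frac{24e\,n^2\epsilon}{a^2}\Big)^a .
$$
As $24e<66$, the claim follows. □

### C.4 THE LOWER BOUNDS IN THEOREM 2

We use a moment curve with rapidly increasing parameters, in the spirit of the stretched point sets of Bukh et al. (2010). The stretching allows an orthogonal reflection to realize the sign pattern of a polynomial.

For $T>1$, let $\mu_T$ be the law of
$$
h_T(U)=(1,T^U,T^{2U},\dots,T^{dU}),\qquad U\sim\mathrm{Unif}(0,1).
$$
Take $w=(1,0,\dots,0)$, so every original score equals one. Couple the calibration states for all $T$ by setting $b_i=h_T(U_i)$, with $U_1,\dots,U_n$ independent and uniform.

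**Lemma 2 (Reflections on a stretched moment curve).** *Fix $U_1,\dots,U_n$. Let $z_1,\dots,z_q\in(0,1)$ be a list, with repetitions allowed, that contains every $U_i$ and has $q\le d$. Let $E$ be the set of $t\in(0,1)$ for which $\#\{j:z_j<t\}$ is even. There are Householder reflections in $\mathcal K_1$ whose disagreements under $\mu_T$ have lower limit at least the length of $E$ as $T\to\infty$.*

*Proof.* Let $v_T\in\mathbb R^{d+1}$ be the coefficient vector of the polynomial $\prod_{j=1}^q(1-T^{-z_j}X)$. Then $v_T\perp b_i$ for every $i$, $v_T^\top w=1$, and $\|v_T\|_2\to1$. The reflection $A_T$ with normal $v_T$ fixes the calibration states, and
$$
w^\top A_Th_T(t)=1-\frac2{\|v_T\|_2^2}\prod_{j=1}^q\big(1-T^{\,t-z_j}\big).
$$
Let $t\in E$ differ from all $z_j$. Factors with $z_j>t$ tend to $1$, and the even number of factors with $z_j<t$ each tend to $-\infty$. The product therefore tends to $1$ or to $+\infty$, so the transformed score is eventually negative. Fatou's lemma completes the proof. □

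*Proof of the lower bounds.* It suffices to treat $\kappa=1$.

**Case $a=0$.** Here $2n\le d$. List every $U_i$ twice in Lemma 2. Then $E=(0,1)$, so $\Delta_1\to1$ and $M_1(n,r)=1$.

**Case $1\le a\le n/2$.** Put $p=\lfloor n/2\rfloor$. Then $p\ge a$ and $p\ge n/3$. Write $U_{(1)}<\dots<U_{(n)}$ for the order statistics. Select the $a$ shortest of the $p$ disjoint intervals $(U_{(2j-1)},U_{(2j)})$, and let $W$ be their total length.

List their $2a$ endpoints once and every other $U_i$ twice. The list has length $2n-2a=2\lfloor d/2\rfloor\le d$. Up to endpoints, the complement of $E$ is the union of the selected intervals. Lemma 2 gives
$$
\liminf_{T\to\infty}\Delta_1\ge1-W\quad\text{almost surely}. \tag{8}
$$

Represent the $n+1$ uniform spacings as independent standard exponential variables divided by their sum. Let $\xi_{(1)}<\dots<\xi_{(p)}$ be the ordered exponentials belonging to our $p$ intervals, and set $\xi_{(0)}=0$. By the representation of Rényi (1953), the variables
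$$
\zeta_\ell=(p-\ell)(\xi_{(\ell+1)}-\xi_{(\ell)}),\qquad0\le\ell<p,
$$
are independent standard exponentials. They have the same sum as the $\xi_{(j)}$ and are independent of the other $n+1-p$ exponentials. Moreover,
$$
\sum_{j=1}^a\xi_{(j)}=\sum_{\ell=0}^{a-1}\frac{a-\ell}{p-\ell}\,\zeta_\ell\le\frac ap\sum_{\ell=0}^{a-1}\zeta_\ell .
$$
Dividing by the sum of all $n+1$ exponentials gives
$$
W\le\frac ap\,V,\qquad V\sim\mathrm{Beta}(a,n+1-a). \tag{9}
$$
Thus $\mathbb EW\le a^2/(p(n+1))\le\min\{1/2,\,3a^2/n^2\}$. Equation 8 and Fatou's lemma give $M_1(n,r)\ge1-\mathbb EW$. Since $n\ge r/2$,
$$
\frac1{M_1(n,r)}-1\le\frac{6a^2}{n^2}\le\frac{12a^2}{nr}.
$$

For the tail bound, let $\epsilon\le a^2/n^2$ and $y=n\epsilon/(3a)<1$. By Equation 9, $V<y$ implies $W<\epsilon$. The variable $V$ has the law of the $a$th smallest of $n$ independent uniform variables. Among these variables, form $a$ disjoint groups of size $\lfloor n/a\rfloor\ge n/(2a)$. With $\theta=n^2\epsilon/(6a^2)\le1/6$, each group contains a value below $y$ with probability at least
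$$
1-e^{-\theta}\ge\frac\theta{1+\theta}\ge\frac{n^2\epsilon}{7a^2}.
$$
The groups are independent, so $\Pr\{W<\epsilon\}\ge(n^2\epsilon/(7a^2))^a$. Equation 8 and Fatou's lemma prove the lower bound in Equation 4.

**Case $a>n/2$.** Now $n>2\lfloor d/2\rfloor$, so $n\ge r-1$. Let $w=(1,\dots,1)$. Give each standard basis vector $\mathbf e_1,\dots,\mathbf e_{r-1}$ mass $1/(n+1)$, and put the remaining mass on $\mathbf e_r$.

Let $J$ index those of the first $r-1$ vectors that do not appear among the calibration states. If $J\ne\emptyset$, put $v=\sum_{j\in J}\mathbf e_j$. The reflection with normal $v$ fixes the calibration states and sends $w$ to $w-2v$. It reverses the label of every $\mathbf e_j$ with $j\in J$. Therefore
$$
\mathbb E\Delta_1\ge\frac{r-1}{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac{r}{4en}.
$$
Since $n^2<4a^2$, we obtain $1/M_1(n,r)\le16e\,a^2/(nr)<44a^2/(nr)$. This completes the proof of Theorem 2. □

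### C.5 THE NUMBER OF CALIBRATION STATES

*Proof of Corollary 2.* Put $Q=(1-\epsilon)/\epsilon$. For $a\ge1$, we have $(a+r)/3\le n\le a+r$. By Equation 3, the inequality $M_\kappa(n,r)\le\epsilon$ requires $a\ge1$ and $a^2\ge Qr(a+r)/132$. It holds whenever $a^2\ge24\,Qr(a+r)$. For a fixed $c>0$, the positive root of $a^2=cQr(a+r)$ has order $r(Q+\sqrt Q)$. This is of the same order as $r\sqrt{Q(1+Q)}=r\sqrt{1-\epsilon}/\epsilon$. Rounding up to a positive integer gives the claim. □

## D PROOF FOR DIFFUSE FEATURES

*Proof of Theorem 3.* A set counted by $f_n(n+m,d)$ is determined by its $m+1$ block sizes, which sum to $n$. At most $d-n=k-1$ interior blocks have odd size, so at most $k+1$ blocks do in total.

Fix which $j$ blocks are odd, where $j\le n$ and $n-j$ is even. Halving each size and rounding down gives $m+1$ nonnegative integers with sum $(n-j)/2$. The number of choices is
$$
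\binom{(n-j)/2+m}{m}\le\prod_{i=1}^m\frac{n/2+i}{i}.
$$
Lemma 1 now gives
$$
\mathbb E\Delta_\infty^m\le\prod_{i=1}^m\frac{n/2+i}{n+i}\ \sum_{j=0}^{k+1}\binom{m+1}{j}.
$$
The product equals $\mathbb E[Y^m]$, which proves Equation 6. It also satisfies
$$
\prod_{i=1}^m\frac{n/2+i}{n+i}=2^{-m}\prod_{i=1}^m\Big(1+\frac i{n+i}\Big)\le2^{-m}\exp\frac{m(m+1)}{2n}.
$$

For the lower bound in Equation 7, choose a nonzero $u\in S^\perp$. Since $\nu\{u^\top x=0\}=0$, either $u$ or $-u$ gives mass at least $1/2$ in Equation 1.

For the upper bound, put $\Lambda=k\log(er/k)+\log(1/\delta)\ge k$. The claim is trivial if $\Lambda\ge r/2$. Otherwise $n>r/2$, and $m=\lceil\sqrt{r\Lambda}\rceil$ satisfies $k\le m\le r$. Hence
$$
\sum_{j=0}^{k+1}\binom{m+1}{j}\le\Big(\frac{e(m+1)}{k+1}\Big)^{k+1}\le\Big(\frac{er}k\Big)^{2k}.
$$
By Markov's inequality applied to $(2\Delta_\infty)^m$, with probability at least $1-\delta$,
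$$
\log(2\Delta_\infty)\le\frac{2\Lambda}m+\frac{m+1}r\le5\sqrt{\frac\Lambda r}.
$$
Equation 7 follows because $t-1/2\le\log(2t)$ for $t\in[1/2,1]$.

Finally, let $B\sim\mathrm{Beta}(k/2,n/2)$. Then $\mathbb EB=k/r$ and $\mathbb EB^2=k(k+2)/(r(r+2))\le3k^2/r^2$. Hölder's inequality gives
$$
\mathbb E\sqrt B\ge\frac{(\mathbb EB)^{3/2}}{(\mathbb EB^2)^{1/2}}\ge\sqrt{\frac k{3r}}.
$$
Corollary 1 and $\arcsin t\ge t$ give the Gaussian lower bound. □
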